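# A SHORT PROOF OF THE CONVERGENCE RATES FOR STEADY-STATE FINITE-DIFFERENCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a single short proof of L'Ecuyer's convergence rates for forward and central differences of a steady-state mean, with and without common random numbers. It needs neither an optimization over exponents nor a separation into cases. We keep the original smoothness and variance assumptions and state explicitly a premise of the original proof: runs of length $t$ add $O(1/t)$ to the bias of the difference quotient. The rates are optimal in the sense that no faster ones are guaranteed by these assumptions. Two examples show that the theorem is false without the premise, and that optimality can fail for an individual system.

**Keywords:** Steady-state simulation, finite differences, initialization bias.

## 1. Introduction

A finite-difference (FD) estimator of a derivative trades bias against variance through the width of its difference interval. For a finite horizon, the resulting rates are classical; see Fox and Glynn [2], Glynn [4], and Zazanis and Suri [9], who also treat regenerative systems. When a steady-state mean is estimated from truncated runs, the run length brings a second bias. L'Ecuyer [7, theorem 1] shows that the finite-horizon rates nevertheless survive. With a budget $C$, forward and central differences converge as $C^{-1/4}$ and $C^{-1/3}$ with independent streams, and as $C^{-1/3}$ and $C^{-2/5}$ with common random numbers. Common random numbers are studied further by Dai [1] and by L'Ecuyer and Perron [8]. The latter obtain the rate $C^{-1/2}$ under the conditions of infinitesimal perturbation analysis (IPA).

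Our purpose is to simplify the proof of L'Ecuyer's theorem. The proof in [7], the only one we know, writes every error term as a power of the number of replications and optimizes over the exponents, once for sufficiency and once for necessity. It does this for one estimator and lists the error expressions for the other three. We ask instead what an accuracy $\delta$ requires. It requires long runs, hence a short difference interval, hence a large budget. One chain of inequalities thus gives the best rate for all four estimators, and its equality case gives the optimal parameters.

Working back from the accuracy to the cost is standard in Monte Carlo analysis; see Giles [3]. Treating the orders of bias and variance as parameters is also standard; see [2] and [6, theorem 1]. What we add is a comparison of the system with a copy that pays an extra charge at its first step. This is an elementary version of Le Cam's two-point method, which Lam, Li and Zhang [5] apply to derivative estimation without initialization bias. It also deals with the possibility, not considered in [7], that the two biases cancel.

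Section 2 sets up the model. Section 3 proves the theorem and obtains the other two theorems of [7], on IPA and likelihood ratios (LR), in the same way. We make two points of the original statement precise. The $O(1/t)$ bound on the initialization bias must apply to the difference quotient, and "optimal" refers to the rate that the assumptions guarantee. Section 4 shows that both points are necessary.

## 2. Model and assumptions

We use the model of [7]. A *system* is a Markov chain $\{X_j(\theta,\omega),\ j\ge0\}$ on a Borel space, with a fixed initial state and a parameter $\theta$ in an open interval, together with a measurable cost function $g$. Put

$$h_t(\theta,\omega)=\frac1t\sum_{j=1}^t g(\theta,X_j),\qquad \alpha_t(\theta)=E_\theta[h_t(\theta,\omega)].$$

The steady-state mean $\alpha$ is differentiable, the quantity to be estimated is $\alpha'(\theta_0)$, and

$$|\alpha_t(\theta)-\alpha(\theta)|\in O(1/t)\ \text{ for each }\theta,\qquad |\alpha_t'(\theta_0)-\alpha'(\theta_0)|\in O(1/t).\tag{1}$$

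An estimator $Y_n$ averages $n$ independent copies of a variable $\psi_n$ computed from runs of length $t_n$. Up to a constant factor, it costs $C_n=nt_n$. In terms of its variance $V_n$ and bias $B_n$, its mean square error is

$$R_n=V_n+B_n^2,\qquad V_n=\operatorname{Var}(\psi_n)/n,\qquad B_n=E[\psi_n]-\alpha'(\theta_0).$$

From now on we omit the subscript $n$. We write $x\lesssim y$ if $x\le Ky$ for all large $n$, with $K$ independent of $n$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The bound $R\lesssim C^{-\beta}$ corresponds to the convergence rate $C^{-\beta/2}$.

The *twin* of a system is the same system with an extra cost $\theta-\theta_0$ at the first step. Formally, its state is $(X_j,\min(j,2))$, and the extra cost is paid when the second coordinate equals 1. Its average cost is

$$\tilde h_t(\theta,\omega)=h_t(\theta,\omega)+(\theta-\theta_0)/t.\tag{2}$$

The twin has the same $\alpha$ and satisfies (1). We write $\tilde R$ for its mean square error.

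## 3. Derivative estimators and their convergence rates

### 3.1. FINITE DIFFERENCES

Here the law of $\omega$ does not depend on $\theta$. A *design* is a sequence of run lengths $t\ge1$ and of interval sizes $\varepsilon>0$ with $\varepsilon\to0$. Two integers specify the estimator:

- $k=1$ for forward differences and $k=2$ for central differences;
- $m=2$ for independent streams and $m=1$ for common random numbers.

With $\theta^+=\theta_0+\varepsilon$ and $\theta^-=\theta^+-k\varepsilon$, define

$$D_\varepsilon f=\frac{f(\theta^+)-f(\theta^-)}{k\varepsilon},\qquad \psi=\frac{h_t(\theta^+,\omega^+)-h_t(\theta^-,\omega^-)}{k\varepsilon},$$

where $\omega^+$ and $\omega^-$ are independent if $m=2$ and equal if $m=1$. Thus $E[\psi]=D_\varepsilon\alpha_t$. We assume the following.

**(A1)** The derivative $\alpha^{(k+1)}$ exists and is nonzero near $\theta_0$.

**(A2)** $\sup_\theta\operatorname{Var}(h_t(\theta,\omega))\in O(1/t)$. With common random numbers, $\operatorname{Var}(\psi)\asymp1/(t\varepsilon)$.

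**(A3)** The finite run length adds $O(1/t)$ to the bias: $|D_\varepsilon\alpha_t-D_\varepsilon\alpha|\lesssim1/t$.

Conditions (A1) and (A2) are the hypotheses listed in [7, theorem 1]. The proof given there also takes for granted that the bias consists of a part of exact order $\varepsilon^k$ and a part in $O(1/t)$. Condition (A3) justifies this, and we use it for nothing else. By the mean value theorem, it holds whenever the derivative bound in (1) is uniform near $\theta_0$.

By (2), the twin's estimator is $Y+1/t$, and the twin inherits (A1)–(A3). We say that a design *guarantees* an exponent $b$ if $R\lesssim C^{-b}$ for every system that satisfies these assumptions.

**THEOREM 1**

*Assume (A1)–(A3) and put $\beta=2k/(2k+m)$.*

*(a) We have $R\lesssim C^{-\beta}$ whenever*

$$\varepsilon\asymp C^{-1/(2k+m)}\quad\text{and}\quad 1/t\lesssim\varepsilon^k.\tag{3}$$

*(b) Suppose that $\operatorname{Var}(\psi)\gtrsim1/(t\varepsilon^m)$, which is part of (A2) when $m=1$. Then $\max(R,\tilde R)\gtrsim C^{-\beta}$ for every design, and this order is attained only under (3).*

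*Consequently, no design guarantees an exponent larger than $\beta$. For $t\asymp n^p$ and $\varepsilon\asymp n^{-\gamma}$, the smallest $p$ and $\gamma$ that guarantee $\beta$ are $p=k/(k+m)$ and $\gamma=1/(k+m)$:*

| Estimator | $(k,m)$ | $p$ | $\gamma$ | $\beta$ | Rate |
|---|---|---|---|---|---|
| (i) forward, independent | $(1,2)$ | $1/3$ | $1/3$ | $1/2$ | $C^{-1/4}$ |
| (ii) central, independent | $(2,2)$ | $1/2$ | $1/4$ | $2/3$ | $C^{-1/3}$ |
| (iii) forward, common | $(1,1)$ | $1/2$ | $1/2$ | $2/3$ | $C^{-1/3}$ |
| (iv) central, common | $(2,1)$ | $2/3$ | $1/3$ | $4/5$ | $C^{-2/5}$ |

*Proof*

Taylor's formula gives $D_\varepsilon\alpha-\alpha'(\theta_0)\sim\alpha^{(k+1)}(\theta_0)\,\varepsilon^k/(k+1)!$. By (A3), $B$ differs from this by $O(1/t)$, so

$$|B|+1/t\asymp\varepsilon^k+1/t.\tag{4}$$

(a) By (A2), $V\lesssim1/(C\varepsilon^m)$; for independent streams, add the variances of the two runs. Hence (3) and (4) give $V+B^2\lesssim\varepsilon^{2k}\asymp C^{-\beta}$.

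(b) Let $\delta=\max(R,\tilde R)^{1/2}$. The biases $B$ and $B+1/t$ both lie in $[-\delta,\delta]$, so $1/t\le2\delta$. Then (4) gives $\varepsilon^k\lesssim\delta$, and therefore

$$\delta^2\ \ge\ V\ \gtrsim\ \frac1{C\varepsilon^m}\ \gtrsim\ \frac1{C\delta^{m/k}}.\tag{5}$$

That is, $\delta^2\gtrsim C^{-\beta}$. If $\delta^2\asymp C^{-\beta}$, the two ends of (5) have the same order, so $\varepsilon^k\asymp\delta\asymp C^{-k/(2k+m)}$. Together with $1/t\le2\delta$, this is (3).

The hypotheses of (b) can be met for every design (take $r_t=0$ in section 4). So no design guarantees more than $\beta$, and a design guarantees $\beta$ exactly when (3) holds. For power laws, (3) reads $(2k+m)\gamma=1+p$ and $p\ge k\gamma$. The least solution is $\gamma=1/(k+m)$, $p=k\gamma$. □

The twin serves only to exclude cancellation and to force long runs. If one grants that $|B|\gtrsim\varepsilon^k$, as the necessity argument in [7] does implicitly, then (5) holds with $\delta^2=R$ and gives $R\gtrsim C^{-\beta}$ for the given system itself. This applies, for instance, when the two parts of the bias have the same sign, or when $t\varepsilon^k\to\infty$.

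### 3.2. PERTURBATION ANALYSIS AND LIKELIHOOD RATIOS

The IPA estimator uses $\psi=h_t'(\theta_0,\omega)$. The LR estimator adds to this the product of $h_t(\theta_0,\omega)$ and the score function, and its variant CLR also subtracts a control variate. Theorems 2 and 3 of [7] assume that

$$E[\psi]=\alpha_t'(\theta_0),\qquad \operatorname{Var}(\psi)\asymp t^{m-1},\tag{6}$$

where now $m=0$ for IPA, $m=1$ for CLR, and $m=2$ for LR. The extra term in (2) vanishes at $\theta_0$ and has derivative $1/t$. With the control variate left unchanged, the twin's estimator is therefore $Y+1/t$ again, and the twin inherits (6).

**THEOREM 2**

*Assume (1) and (6), let $t\asymp n^p$, and put $\beta=2/(2+m)$. Then $R\lesssim C^{-\beta}$ for $p=1/(1+m)$, and for every $p\ge1$ if $m=0$. For every $p\ge0$ we have $\max(R,\tilde R)\gtrsim C^{-\beta}$. If $m>0$, this order is attained only at $p=1/(1+m)$.*

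*Proof*

Here $V\asymp t^m/C$ and $|B|\lesssim1/t$. If $p=1/(1+m)$, then $C\asymp t^{2+m}$ and $R\lesssim t^{-2}\asymp C^{-\beta}$. If $m=0$ and $p\ge1$, then $t^{-2}\lesssim1/C$ and $R\lesssim1/C$.

With $\delta$ as before, $1/t\le2\delta$, so $\delta^2\gtrsim t^m/C\gtrsim1/(C\delta^m)$. This is the lower bound. If $m>0$, attaining it forces $t\asymp1/\delta\asymp C^{1/(2+m)}$, that is, $p=1/(1+m)$. □

## 4. Two examples involving independent trials

Let $\theta\in(0,1)$, $X_0=(0,0)$, and $X_j=(j,U_j)$, where the $U_j$ are independent and uniform on $(0,1)$. Given smooth, uniformly bounded functions $r_1,r_2,\dots$ of $\theta$, and $r_0=0$, put

$$g(\theta,(j,u))=\theta^{k+1}+\mathbf 1\{u\le\theta\}-\theta+r_j(\theta)-r_{j-1}(\theta),\qquad j\ge1.$$

Then $\alpha_t(\theta)=\theta^{k+1}+r_t(\theta)/t$ and $\alpha(\theta)=\theta^{k+1}$.

Since $\operatorname{Var}(h_t)=\theta(1-\theta)/t$, independent streams give $\operatorname{Var}(\psi)\asymp1/(t\varepsilon^2)$. With common random numbers, $kt\varepsilon\psi$ is a constant plus a binomial $(t,k\varepsilon)$ variable, so $\operatorname{Var}(\psi)=(1-k\varepsilon)/(kt\varepsilon)$. Thus (A1), (A2), and the variance condition of theorem 1(b) hold for every design. If $r_t=0$, so do (1) and (A3). In general, the bias is exactly

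$$B=\varepsilon^k+(D_\varepsilon r_t)/t.\tag{7}$$

Both examples use the design $t=\lceil n^p\rceil$, $\varepsilon=t^{-1/k}$, with $p>0$, for which $\gamma=p/k$.

### 4.1. POINTWISE BOUNDS ON THE TRANSIENT DO NOT SUFFICE

Let $\varphi$ be smooth and supported in $[1/2,2]$, with $\varphi(1)=1$. Take $r_t(\theta)=\varphi(t^{1/k}(\theta-\theta_0))$. At each fixed $\theta$, both $r_t$ and $r_t'$ vanish for all large $t$, so (1) holds.

However, $D_\varepsilon r_t=1/(k\varepsilon)$, and (7) gives $B\ge\varepsilon^{k-1}/k$. With the tabulated $p$ and $\gamma$ we have $C^\beta\asymp\varepsilon^{-2k}$, and hence $C^\beta R\gtrsim\varepsilon^{-2}\to\infty$. All four lines of the table therefore fail if (A3) is simply omitted. The forward estimators even have a bias of at least 1.

### 4.2. THE TWO BIASES CAN CANCEL

Take $r_t(\theta)=\theta_0-\theta$ for all $t\ge1$. Every assumption now holds, and the bounds in (1) are uniform in $\theta$. By (7), $B=\varepsilon^k-1/t=0$, so

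$$R\asymp t^{m/k}/C\asymp C^{-b},\qquad b=1-\frac{mp}{k(1+p)}.$$

For $0<p<k/(k+m)$ we get $b>\beta$. A design matched to one particular system can thus beat the tabulated rate, and the optimality in [7, theorem 1] cannot be asserted for each system separately.

## 5. Conclusion

Under (A1)–(A3), guaranteeing a root mean square error of order $\delta$ requires $t\gtrsim1/\delta$, then $\varepsilon\lesssim\delta^{1/k}$, and finally $C\gtrsim\delta^{-2-m/k}$. Meeting these requirements with equality gives the four rates of [7] and their parameters. Under (6), the same argument with $1/t$ in place of $\varepsilon$ gives the IPA and LR rates.
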